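# A Short Proof of Peet's Convex $H_\infty$ Controller Synthesis Theorem for Multi-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems with finitely many constant state delays and zero initial history, Peet gave linear matrix inequalities (LMIs) whose feasibility yields an explicit state feedback with $L_2$-gain at most $\gamma$. We give a short, self-contained proof, organized around the equation that links the state to the dual state. The endpoint values and the derivative of this equation give the dissipation inequality. Its moments give three finite-dimensional linear equations, whose solution is the controller. No candidate inverse operator has to be guessed or verified. The LMIs are Peet's, but one matrix in the gain formula of the arXiv version must be divided by the largest delay. A scalar example shows that the theorem is false without this factor.

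**Index Terms.** Time-delay systems, state feedback, linear matrix inequalities.

## I. Introduction

The future of a solution of
$$\dot x(t)=A_0x(t)+A_1x(t-\tau)+Bu(t)$$
depends on the pair $\mathbf x(t)=(x(t),x(t+\cdot))$. A feedback and a quadratic storage function are therefore both described by operators, and searching for the two together is a bilinear problem. For ODEs, a change of variables removes the bilinearity [5]. One introduces a dual state $\mathbf z$ and writes
$$\mathbf x=\mathcal P\mathbf z,\qquad u=\mathcal Z\mathbf z,\qquad V=\langle\mathbf z,\mathbf x\rangle .$$

Peet [1], [2] carried out this program for $H_\infty$ control with several delays. He proved an abstract synthesis condition [1, Thm. 3], specialized it to delay systems [1, Thm. 5], and arrived at LMIs with explicit feedback gains [1, Thm. 12]. We prove all three results. The last is our main statement, Theorem 6.

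The original proof imports four things from the companion paper [3]: a duality theorem, the invariance of the state space, the expansion of $\langle\mathbf z,\mathcal{AP}\mathbf z\rangle$, and a positivity test. It then makes two long computations. The first expands the remaining terms into block matrices and adds them. The second extends the method of Miao, Peet and Gu [4]. It posits a form for $\mathcal P^{-1}$, composes it with $\mathcal P$, obtains five families of equations, solves four, checks the remaining one, and composes the result with $\mathcal Z$. Later work builds on these results [6] or derives different conditions through partial integral equations and a dual system [7]. We know of no proof of the theorem along other lines.

We replace both computations by reading the equation $\mathbf x=\mathcal P\mathbf z$ directly.

- In Section III, two block rows of the synthesis inequality turn out to be the plant equations for $y$ and $\dot x$, written in terms of $\mathbf z$. One integration by parts supplies the remaining terms.
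- In Section V, taking moments leaves three finite-dimensional linear equations. Since $\mathcal P$ is already known to be invertible, solving them requires no verification afterwards. We also show that the matrices inverted in the gain formula are nonsingular, which [4] assumes and [1] does not address.

Section II contains the dissipation argument, and Section IV the positivity test. Section VI combines these steps. Section VII explains the correction to the gain formula. Theorem numbers and corrections refer to the arXiv text [1]; we have not checked them against the journal text [2].

The tools are not new. The storage function argument is that of Willems [10]. The boundary calculation in Lemma 2, the integration by parts in Theorem 3, and the Gram identity in Lemma 4 are condensed from [3] (see also [4]). Taking moments is the classical method for integral equations with degenerate kernels [8, Ch. 11], and is closely related to the Woodbury identity [9]. Our contribution is the shorter route and the correction. Beyond elementary properties of $L_2$ and Sobolev functions, we use only the Lax–Milgram theorem: a bounded coercive operator on a Hilbert space is bijective.

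### A. Notation

All spaces are real, $|\cdot|$ is the Euclidean norm, and $W_2=W^{1,2}$. We fix $\gamma>0$ and delays $0<\tau_1\le\dots\le\tau_K=:\tau$. The indices $i,j$ run from $1$ to $K$. In integrals without limits, a function indexed by $i$ is integrated over $[-\tau_i,0]$. An operator $\mathcal P$ is *coercive* on a subspace if $\langle\mathbf z,\mathcal P\mathbf z\rangle\ge\delta\|\mathbf z\|^2$ there for some $\delta>0$. We write $\operatorname{col}$ for vertical stacking and $*$ for blocks determined by symmetry.

## II. Convex Synthesis for Distributed Parameter Systems

Let $X$ be a subspace of a Hilbert space $\mathcal H$, not necessarily closed. Consider
$$\dot{\mathbf x}=\mathcal A\mathbf x+\mathcal B_1w+\mathcal B_2u,\qquad y=\mathcal C\mathbf x+D_1w+D_2u,\qquad \mathbf x(0)=0, \tag{1}$$
where $\mathcal A$ and $\mathcal C$ are defined on $X$, $w(t)\in\mathbb R^m$, $y(t)\in\mathbb R^q$, and $u(t)$ lies in an input space $U$. A solution takes values in $X$, is locally absolutely continuous in $\mathcal H$, and satisfies (1) almost everywhere.

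For $\mathcal P:X\to X$ and $\mathcal Z:X\to U$, put
$$\begin{aligned}\Omega(\mathbf z,w,v):={}&2\langle\mathbf z,\mathcal{AP}\mathbf z+\mathcal B_1w+\mathcal B_2\mathcal Z\mathbf z\rangle\\&+2v^T(\mathcal{CP}\mathbf z+D_1w+D_2\mathcal Z\mathbf z)-\gamma|w|^2-\gamma|v|^2 .\end{aligned}$$
The following is [1, Thm. 3], with its hypothesis $\Omega\le-\epsilon\|\mathbf z\|^2$ relaxed to $\Omega\le0$.

**Theorem 1.** *Let $\mathcal P$ be linear, symmetric and coercive on $X$, with $\mathcal P(X)=X$. Suppose $\Omega\le0$ on $X\times\mathbb R^m\times\mathbb R^q$. Then every solution of (1) with $u=\mathcal{ZP}^{-1}\mathbf x$ and $w\in L_2$ satisfies $\|y\|_{L_2}\le\gamma\|w\|_{L_2}$.*

*Proof.* Let $\mathbf z(t)\in X$ solve $\mathcal P\mathbf z(t)=\mathbf x(t)$, and set $V=\langle\mathbf z,\mathbf x\rangle\ge0$. Coercivity gives $\delta\|\mathbf z(t')-\mathbf z(t)\|\le\|\mathbf x(t')-\mathbf x(t)\|$, so $\mathbf z$ is continuous. Symmetry gives
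$$V(t')-V(t)=\langle\mathbf z(t')+\mathbf z(t),\ \mathbf x(t')-\mathbf x(t)\rangle .$$
Hence $V$ is locally absolutely continuous, with $\dot V=2\langle\mathbf z,\dot{\mathbf x}\rangle$ almost everywhere. Therefore
$$0\ge\Omega(\mathbf z,w,y/\gamma)=\dot V+\gamma^{-1}|y|^2-\gamma|w|^2 .$$
Integrate over $[0,T]$, use $V(0)=0\le V(T)$, and let $T\to\infty$. ∎

## III. Application to Systems with Multiple Delays

The plant is
$$\begin{aligned}\dot x(t)&=A_0x(t)+\sum_iA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\ y(t)&=C_0x(t)+\sum_iC_ix(t-\tau_i)+D_1w(t)+D_2u(t),\end{aligned}\tag{2}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$ and $x=0$ on $[-\tau,0]$. As usual for locally square integrable inputs, solutions belong to $W_2[-\tau,T]$ for every $T$.

Let $\mathcal H_r=\mathbb R^r\times\prod_iL_2([-\tau_i,0];\mathbb R^n)$, with inner product
$$\langle(\xi,\psi_i),(x,\phi_i)\rangle=\tau\xi^Tx+\sum_i\int\psi_i^T\phi_i .$$
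Take $\mathcal H=\mathcal H_n$ and $X=\{(x,\phi_i):\phi_i\in W_2,\ \phi_i(0)=x\text{ for all }i\}$. Define
$$\mathcal A(x,\phi_i)=\Big(A_0x+\sum_jA_j\phi_j(-\tau_j),\ \dot\phi_i\Big),\qquad \mathcal C(x,\phi_i)=C_0x+\sum_jC_j\phi_j(-\tau_j),$$
together with $\mathcal B_1w=(B_1w,0)$ and $\mathcal B_2u=(B_2u,0)$.

If $x$ solves (2), then $\mathbf x(t)=(x(t),x(t+\cdot))$ lies in $X$ and solves (1). Indeed, $x(t+\cdot)=\int_0^t\dot x(\rho+\cdot)\,d\rho$, and the integrand is continuous in $\rho$ with values in $L_2$.

### A. The Dual State

Let $P$ be an $r\times r$ matrix, and let $Q_i,S_i,R_{ij}$ be matrix functions. The operator $\mathcal P_{\{P,Q_i,S_i,R_{ij}\}}$ on $\mathcal H_r$ sends $\mathbf z=(\xi,\psi_i)$ to $(x,\phi_i)$, where
$$x=P\xi+\sum_j\int Q_j\psi_j,\tag{3a}$$
$$\phi_i(s)=\tau Q_i(s)^T\xi+\tau S_i(s)\psi_i(s)+\sum_j\int R_{ij}(s,\theta)\psi_j(\theta)\,d\theta .\tag{3b}$$
Its quadratic form is
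$$\tau\xi^TP\xi+2\tau\xi^T\sum_i\int Q_i\psi_i+\tau\sum_i\int\psi_i^TS_i\psi_i+\sum_{i,j}\iint\psi_i(s)^TR_{ij}(s,\theta)\psi_j(\theta)\,d\theta\,ds .\tag{4}$$
We use the symmetry conditions
$$P=P^T,\qquad S_i=S_i^T,\qquad R_{ij}(s,\theta)=R_{ji}(\theta,s)^T,\tag{5}$$
and, for $r=n$, the boundary conditions
$$P=\tau Q_i(0)^T+\tau S_i(0),\qquad Q_j(s)=R_{ij}(0,s)\qquad\text{for all }i,j.\tag{6}$$
These are the conditions of [1, Lemma 4], with $P=P^T$ made explicit. For polynomial data it follows from the others, because $Q_i(0)=R_{ii}(0,0)$.

**Lemma 2.** *Let $Q_i,S_i,R_{ij}$ be of class $W_2$, let (5) hold, and let $\mathcal P=\mathcal P_{\{P,Q_i,S_i,R_{ij}\}}$ be coercive on $\mathcal H_n$. Then $\mathcal P$ is self-adjoint and bijective, $P>0$, and $S_i(s)>0$ on $[-\tau_i,0]$. If (6) also holds, then $\mathcal P(X)=X$.*

*Proof.* The multipliers in (3) are bounded and the kernels are square integrable, so $\mathcal P$ is bounded. It is self-adjoint by (5) and Fubini's theorem, and bijective by Lax–Milgram.

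Taking all $\psi_i=0$ in (4) gives $P>0$. Next take $\psi_i=|\Delta|^{-1/2}\mathbf 1_\Delta e$, for an interval $\Delta$ and a unit vector $e$, with all other components zero. The double integral in (4) is at most $\|R_{ii}\|_{L_2(\Delta\times\Delta)}$ in absolute value. Shrinking $\Delta$ to a point $s$ gives $\tau e^TS_i(s)e\ge\delta$.

Thus $S_i$ and $S_i^{-1}$ both lie in $W_2$. So do the first and last terms on the right of (3b), for every $\mathbf z$. Hence $\phi_i\in W_2$ if and only if $\psi_i\in W_2$. In that case, subtract (3a) from (3b) at $s=0$ and use (6):
$$\phi_i(0)-x=\tau S_i(0)\big(\psi_i(0)-\xi\big).$$
So $\mathcal P\mathbf z\in X$ if and only if $\mathbf z\in X$. ∎

### B. The Synthesis Inequality

Let
$$\mathcal Z(\xi,\psi_i)=Z_0\xi+\sum_iZ_{1i}\psi_i(-\tau_i)+\sum_i\int Z_{2i}\psi_i,\tag{7}$$
with matrices $Z_0,Z_{1i}$ and functions $Z_{2i}\in W_2$. The data of Peet's inequality are built from
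$$\begin{aligned}
L_0&=A_0P+\tau\sum_jA_jQ_j(-\tau_j)^T+B_2Z_0+\tfrac12\sum_jS_j(0),\\
\tau L_1&=C_0P+\tau\sum_jC_jQ_j(-\tau_j)^T+D_2Z_0,\\
\tau L_{2i}&=\tau C_iS_i(-\tau_i)+D_2Z_{1i},\\
L_{3i}&=\tau A_iS_i(-\tau_i)+B_2Z_{1i},\\
\tau L_{4i}(s)&=C_0Q_i(s)+\sum_jC_jR_{ji}(-\tau_j,s)+D_2Z_{2i}(s),\\
L_{5i}(s)&=A_0Q_i(s)+\sum_jA_jR_{ji}(-\tau_j,s)+B_2Z_{2i}(s)+\dot Q_i(s).
\end{aligned}$$
Put $L_2=[L_{21}\cdots L_{2K}]$, $L_3=[L_{31}\cdots L_{3K}]$ and $\Sigma=\operatorname{diag}_iS_i(-\tau_i)$. Then set
$$D=\begin{bmatrix}-\frac\gamma\tau I&\frac1\tau D_1&L_1&L_2\\ *&-\frac\gamma\tau I&B_1^T&0\\ *&*&L_0+L_0^T&L_3\\ *&*&*&-\Sigma\end{bmatrix},\qquad E_i=\begin{bmatrix}L_{4i}\\0\\L_{5i}\\0\end{bmatrix},\qquad G_{ij}=(\partial_s+\partial_\theta)R_{ij}.\tag{8}$$
The matrix $D$ has size $r_0=q+m+n(K+1)$. The formula for $G_{ij}$ in [1] has two arguments interchanged; Section VII-A shows that the main theorem covers that reading too.

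**Theorem 3.** *Assume all the hypotheses of Lemma 2, including (6). Suppose the quadratic form of $\mathcal P_{\{D,E_i,\dot S_i,G_{ij}\}}$ is nonpositive at every $(h,\psi_i)$ with $h\in\mathbb R^{r_0}$ and $\psi_i\in W_2$. Then every solution of (2) with $u=\mathcal{ZP}^{-1}\mathbf x$ and $w\in L_2$ satisfies $\|y\|_{L_2}\le\gamma\|w\|_{L_2}$.*

*Proof.* Fix $\mathbf z=(\xi,\psi_i)\in X$ and vectors $w,v$. Put $f_i=\psi_i(-\tau_i)$, $(x,\phi_i)=\mathcal P\mathbf z$ and $u=\mathcal Z\mathbf z$. Let $a$ and $y$ be the two right-hand sides of (2), evaluated at $x,\phi_i(-\tau_i),w,u$. By definition,
$$\Omega=2v^Ty+2\tau\xi^Ta+2\sum_i\int\psi_i^T\dot\phi_i-\gamma|w|^2-\gamma|v|^2 .\tag{9}$$
Substituting (3a), (3b) at $s=-\tau_i$, and (7) into the plant equations gives
$$\begin{aligned}y&=D_1w+\tau\Big(L_1\xi+L_2f+\sum_i\int L_{4i}\psi_i\Big),\\ a&=B_1w+\Big(L_0-\tfrac12\sum_iS_i(0)\Big)\xi+L_3f+\sum_i\int(L_{5i}-\dot Q_i)\psi_i ,\end{aligned}$$
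where $f=\operatorname{col}(f_i)$.

Now differentiate (3b), and use $2\psi_i^T(S_i\psi_i)'=(\psi_i^TS_i\psi_i)'+\psi_i^T\dot S_i\psi_i$ and $\psi_i(0)=\xi$. This gives
$$\begin{aligned}2\sum_i\int\psi_i^T\dot\phi_i={}&\tau\sum_i\Big(\xi^TS_i(0)\xi+2\xi^T\!\int\dot Q_i\psi_i+\int\psi_i^T\dot S_i\psi_i\Big)\\&-\tau f^T\Sigma f+\sum_{i,j}\iint\psi_i(s)^TG_{ij}(s,\theta)\psi_j(\theta)\,d\theta\,ds .\end{aligned}$$
Here $2\partial_sR_{ij}$ has been replaced by $G_{ij}$. This is allowed because, by (5), exchanging $(i,s)$ with $(j,\theta)$ turns the quadratic form of $\partial_sR_{ij}$ into that of $\partial_\theta R_{ij}$.

Insert these three expressions into (9). The explicit terms in $S_i(0)$ and $\dot Q_i$ cancel. What remains is the form (4) of $\{D,E_i,\dot S_i,G_{ij}\}$ at $(h,\psi_i)$, with $h=\operatorname{col}(v,w,\xi,f)$. Thus $\Omega\le0$, and Theorem 1 applies by Lemma 2. ∎

## IV. Enforcing Positivity with Positive Matrices

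We recall the LMI constraints of [1], [3]. In this section all integrals are over $[-\tau,0]$.

Put $a_i=\tau_i/\tau$. The rescaled quadruple $\mathcal L_1(P,Q_i,S_i,R_{ij})=\{P,\tilde Q,\tilde S,\tilde R\}$ is defined blockwise by
$$\tilde Q(s)=\big[\sqrt{a_i}\,Q_i(a_is)\big]_i,\qquad\tilde S(s)=\operatorname{diag}_iS_i(a_is),\qquad\tilde R(s,\theta)=\big[\sqrt{a_ia_j}\,R_{ij}(a_is,a_j\theta)\big]_{i,j}.$$

Fix polynomial matrices $Y_1(s)$ and $Y_2(s,\theta)$ with $nK$ columns, for example monomial bases of some degree $d$. A weight $g$ and a symmetric block matrix $M=[M_{kl}]_{k,l=1}^3$ generate the quadruple
$$\begin{aligned}P&=\tfrac1\tau M_{11}\int g,\\
\tilde Q(s)&=\tfrac1\tau\Big(g(s)M_{12}Y_1(s)+\int g(\rho)M_{13}Y_2(\rho,s)\,d\rho\Big),\\
\tilde S(s)&=\tfrac1\tau g(s)Y_1(s)^TM_{22}Y_1(s),\\
\tilde R(s,\theta)&=g(s)Y_1(s)^TM_{23}Y_2(s,\theta)+g(\theta)Y_2(\theta,s)^TM_{32}Y_1(\theta)\\&\quad+\int g(\rho)Y_2(\rho,s)^TM_{33}Y_2(\rho,\theta)\,d\rho .\end{aligned}$$
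Let $\Xi$ be the set of sums of two such quadruples, one generated by $g_1=1$ and $M^{(1)}\ge0$, the other by $g_2=-s(s+\tau)$ and $M^{(2)}\ge0$. The size of $P$ is understood from context.

**Lemma 4.** *If $\mathcal L_1(P,Q_i,S_i,R_{ij})\in\Xi$, then the form (4) is nonnegative on $\mathcal H_r$.*

*Proof.* Put $\tilde\psi(s)=\operatorname{col}\big(\sqrt{a_i}\,\psi_i(a_is)\big)$. By a change of variables, (4) equals the single-delay form of $\{P,\tilde Q,\tilde S,\tilde R\}$ at $(\xi,\tilde\psi)$. By the four formulas above, that form is the block expansion of
$$\sum_{k=1}^2\int g_k(s)\,\zeta(s)^TM^{(k)}\zeta(s)\,ds\ge0,\qquad\zeta(s)=\operatorname{col}\Big(\xi,\ Y_1(s)\tilde\psi(s),\ \int Y_2(s,\theta)\tilde\psi(\theta)\,d\theta\Big).\qquad∎$$

## V. Recovering the Controller from Moments

Suppose that $\Phi$ is a continuous matrix function on $[-\tau,0]$ with $n$ columns, and that
$$Q_i(s)=H_i\Phi(s),\qquad R_{ij}(s,\theta)=\tau\,\Phi(s)^T\Gamma_{ij}\Phi(\theta),\qquad\Gamma=[\Gamma_{ij}]=\Gamma^T.\tag{10}$$
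Polynomial data satisfying (5) always have this form. Take the rows of $\Phi$ to be a basis of the row-vector polynomials up to a sufficiently high degree. The coefficients are then unique, so (5) makes $\Gamma$ symmetric. The factor $\tau$ in (10) is our correction to [1].

Put $H=[H_1\cdots H_K]$, and define
$$J=\operatorname{diag}_i\int\Phi S_i^{-1}\Phi^T,\qquad\Lambda=\Gamma-H^TP^{-1}H,$$
$$\hat H=-P^{-1}H(I+J\Lambda)^{-1},\qquad\hat P=(I-\hat HJH^T)P^{-1},\qquad\hat\Gamma=-(\hat H^TH+\Gamma)(I+J\Gamma)^{-1}.$$
These are the formulas of [1, Thm. 9], where $\Phi$ and $J$ are called $Z$ and $K$. Partition $\hat H$ and $\hat\Gamma$ like $H$ and $\Gamma$, and let
$$N_j=Z_{1j}S_j(-\tau_j)^{-1}\Phi(-\tau_j)^T+\int Z_{2j}S_j^{-1}\Phi^T .$$
Peet's gains are
$$\begin{aligned}K_0&=Z_0\hat P+\sum_jN_j\hat H_j^T,\qquad K_{1i}=\tfrac1\tau Z_{1i}S_i(-\tau_i)^{-1},\\ K_{2i}(s)&=\tfrac1\tau\Big(Z_{2i}(s)+\Big(Z_0\hat H_i+\sum_jN_j\hat\Gamma_{ji}\Big)\Phi(s)\Big)S_i(s)^{-1}.\end{aligned}\tag{11}$$

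**Lemma 5.** *Let $\mathcal P$ have $W_2$ data satisfying (5) and (10), and be coercive on $\mathcal H_n$. Then all the inverses above exist, and for every $(x,\phi_i)\in X$,*
$$\mathcal{ZP}^{-1}(x,\phi_i)=K_0x+\sum_iK_{1i}\phi_i(-\tau_i)+\sum_i\int K_{2i}\phi_i .$$

*Proof.* By Lemma 2, $P$, $S_i(s)$ and $\mathcal P$ are invertible. Let $(x,\phi_i)=\mathcal P(\xi,\psi_i)$, and form the moments
$$c=\operatorname{col}\Big(\int\Phi\psi_i\Big),\qquad b=\tfrac1\tau\operatorname{col}\Big(\int\Phi S_i^{-1}\phi_i\Big).$$
With $\eta=\operatorname{col}(\eta_i):=-H^T\xi-\Gamma c$, equation (3b) reads
$$\psi_i=S_i^{-1}\big(\tfrac1\tau\phi_i+\Phi^T\eta_i\big).\tag{12}$$
Multiply (12) by $\Phi$ and integrate. Together with (3a) and the definition of $\eta$, this gives
$$x=P\xi+Hc,\qquad\eta=-H^T\xi-\Gamma c,\qquad c=b+J\eta .\tag{13}$$

*Nonsingularity.* If $(I+J\Lambda)c_0=0$, put $\xi_0=-P^{-1}Hc_0$. If instead $(I+J\Gamma)c_0=0$, put $\xi_0=0$. In both cases $\xi_0^T(P\xi_0+Hc_0)=0$, and $\eta_0:=-H^T\xi_0-\Gamma c_0$ satisfies $J\eta_0=c_0$. So $\mathbf z_0=(\xi_0,S_i^{-1}\Phi^T\eta_{0i})$ has moments $c_0$, and (12) gives $\mathcal P\mathbf z_0=(P\xi_0+Hc_0,0)$. Hence $\langle\mathbf z_0,\mathcal P\mathbf z_0\rangle=0$. Coercivity forces $\mathbf z_0=0$, and so $c_0=0$.

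*Solution of (13).* Eliminating $\xi=P^{-1}(x-Hc)$ leaves $\eta=-H^TP^{-1}x-\Lambda c$ and $c=b+J\eta$. Substituting each of these into the other gives
$$(I+J\Lambda)c=b-JH^TP^{-1}x,\qquad(I+\Lambda J)\eta=-H^TP^{-1}x-\Lambda b .$$
Since $J$ and $\Lambda$ are symmetric, $(I+\Lambda J)\hat H^T=-H^TP^{-1}$. It follows that $(I+\Lambda J)(\hat H^TH+\Gamma)=\Lambda(I+J\Gamma)$, that is, $(I+\Lambda J)\hat\Gamma=-\Lambda$. Therefore
$$\xi=\hat Px+\hat Hb,\qquad\eta=\hat H^Tx+\hat\Gamma b .\tag{14}$$

Finally, (7) and (12) give
$$\mathcal Z(\xi,\psi_i)=Z_0\xi+\sum_jN_j\eta_j+\sum_iK_{1i}\phi_i(-\tau_i)+\tfrac1\tau\sum_i\int Z_{2i}S_i^{-1}\phi_i .$$
Inserting (14) and the definition of $b$ yields (11). ∎

## VI. The LMI Synthesis Theorem

We can now prove [1, Thm. 12], with $\Gamma$ normalized as in (10). Peet's statement has $\epsilon'=\epsilon$.

**Theorem 6.** *Let $\gamma>0$, $\epsilon>0$ and $\epsilon'\ge0$. Suppose the matrices $P,Z_0,Z_{1i}$ and the polynomials $Q_i,S_i,R_{ij},Z_{2i}$ satisfy (5), (6) and*
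$$\mathcal L_1(P-\epsilon I,\ Q_i,\ S_i-\epsilon I,\ R_{ij})\in\Xi,\qquad-\mathcal L_1(D+\epsilon'\hat I,\ E_i,\ \dot S_i+\epsilon'I,\ G_{ij})\in\Xi,\tag{15}$$
*where $D,E_i,G_{ij}$ are given by (8) and $\hat I=\operatorname{diag}(0_{q+m},I_n,0_{nK})$. Then the gains (11), computed from any factorization (10), are well defined. Under the feedback*
$$u(t)=K_0x(t)+\sum_iK_{1i}x(t-\tau_i)+\sum_i\int_{-\tau_i}^0K_{2i}(s)x(t+s)\,ds,$$
*every solution of (2) with zero initial history and $w\in L_2$ satisfies $\|y\|_{L_2}\le\gamma\|w\|_{L_2}$.*

*Proof.* By Lemma 4, the first constraint in (15) gives
$$\langle\mathbf z,\mathcal P\mathbf z\rangle\ge\epsilon\tau\Big(|\xi|^2+\sum_i\|\psi_i\|_{L_2}^2\Big)\ge\epsilon\min(1,\tau)\|\mathbf z\|^2 .$$
By the same lemma, the second constraint makes the form of $\{D,E_i,\dot S_i,G_{ij}\}$ nonpositive. Lemma 5 shows that the gains exist and that $u=\mathcal{ZP}^{-1}\mathbf x$. Theorem 3 gives the bound. ∎

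## VII. Comparison with the Printed Statement

This section is not needed for the proof. It accounts for the two places where our formulas differ from those of [1].

### A. The Kernel $G$

Let $R=[R_{ij}]$, with $R^T$ denoting the pointwise transpose. The kernel printed in [1] is $G'=\partial_sR+\partial_\theta R^T$, whereas (8) uses $G=\partial_sR+\partial_\theta R$.

Suppose the hypotheses of Theorem 6 hold with $G'$ in place of $G$. Membership in $\Xi$ forces $G'(s,\theta)=G'(\theta,s)^T$. By (5), this means $(\partial_s-\partial_\theta)(R-R^T)=0$, so the polynomial $R-R^T$ depends only on $s+\theta$. By (5) again, it changes sign when $s$ and $\theta$ are exchanged. Hence it vanishes and $G'=G$. Theorem 6 therefore covers the printed LMIs as well.

### B. An Example Showing that the Factor $\tau$ Is Needed

In [1], $\Gamma$ is defined by $R_{ij}=\Phi^T\Gamma_{ij}\Phi$. By Lemma 5, the resulting gains belong to the operator with kernel $\tau R_{ij}$ instead of $R_{ij}$, whenever that operator is coercive. The discrepancy comes from a factor $1/\tau$ lost in the composition in the proof of [1, Thm. 9]. It has no effect when $\tau=1$, but otherwise it can destroy the bound.

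For $\mu>0$, consider the scalar system with one delay $\tau=2$,
$$\dot x(t)=-x(t)+w(t),\qquad y(t)=\mu\big(x(t-2)+u(t)\big).$$
Take $\gamma=2$, $\epsilon=\epsilon'=\frac12$, and
$$P=4,\quad Q=R=1,\quad S(s)=1-s,\quad Z_0=-2,\quad Z_{11}=-6,\quad Z_{21}=-1 .$$
Then (5) and (6) hold. Moreover $L_1=L_{21}=L_{31}=L_{41}=0$, $L_0=-\frac72$, $L_{51}=-1$ and $G=0$, for every $\mu$. With $c=\int\psi$, the two quadruples in (15) have the forms
$$\int_{-2}^0\Big[\tfrac32\xi^2+\tfrac12(2\xi+c)^2+\psi^2+(s\psi)^2+g_2\psi^2\Big]ds$$
and
$$\int_{-2}^0\Big[v^2+(w-\xi)^2+\tfrac32\xi^2+3f^2+(2\xi+\psi)^2\Big]ds .$$
These sums of squares exhibit the matrices $M^{(k)}$ for monomial bases of any degree $d\ge1$. So (15) holds for every $\mu$.

Take $\Phi=1$. Then $H=1$, $J=\ln3$, $N_1=-2-J$ and $K_{11}=-1$, so that
$$y(t)=\mu\Big(K_0x(t)+\int_{-2}^0K_{21}(s)x(t+s)\,ds\Big).$$
Our normalization $\Gamma=\frac12$ gives $K_0=0$ and $K_{21}=0$, hence $y\equiv0$. The printed normalization $\Gamma=1$ gives
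$$\hat H=-\frac1{4+3J},\qquad\hat P=\frac{1+J}{4+3J},\qquad K_0=-\frac J{4+3J}\ne0 .$$
For $w=\mathbf 1_{[0,1]}$, the function $y/\mu$ does not depend on $\mu$ and equals $K_0t+O(t^2)$ as $t\downarrow0$. Thus $\|y\|_{L_2}>2=\gamma\|w\|_{L_2}$ for large $\mu$, although the LMIs are satisfied.

## VIII. Conclusion

Peet's synthesis theorem follows from the dual state equation (3) together with a standard dissipation argument and a Gram identity. At $s=0$, the equation shows that the state space is preserved. Its values at $s=-\tau_i$ and its derivative give the synthesis inequality. Its moments give the feedback gains, with the normalization (10) that makes them valid for any value of the largest delay.
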